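\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}

\begin{document}
\title{The Degree-Independent Optimal Weighting Functions\\ for the Savitzky-Golay Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Savitzky-Golay filter comes from a weighted least-squares polynomial fit to $q$ equally spaced samples. Oxby showed that one weighting function, a quadratic, minimizes the variance of the first difference of filtered white noise whatever the degree of the fit. This paper finds all stationary quadratic measures of smoothness that have a positive optimal weight independent of the degree, for the endpoint filter with $q\ge3$ and for the midpoint filter with odd $q\ge9$. Up to a scale factor and an additive constant, the measures for the endpoint filter are the differences of real order $\alpha>-1$, and the weights are the symmetric Hahn weights. The midpoint filter admits exactly one further family, whose weight is constant except at the two ends. A weight that is optimal at the midpoint in degrees 0, 2, 4 and 6 is optimal there in every degree. Neither the degree 6 nor the length 9 can be lowered.
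\end{abstract}

\section{Introduction}

The filter of Savitzky and Golay \cite{SG} replaces each measurement by the value of a polynomial fitted to its neighbours. Turton \cite{Tu} improved its stopband by giving the residuals triangular weights. In 2021 Oxby \cite{Ox} measured smoothness by the variance of the first difference of the output noise, and showed through the gradient and the Hessian that a quadratic weight minimizes it. The same weight serves for every degree of the fit. This paper asks which measures of smoothness have such a weight.

Several examples are known. Formulas that minimize the variance of a difference of integer order go back to Henderson \cite{He} and Greville (see \cite{Gr,Sh}), and Trench \cite{Tr} studied minimum variance smoothing for more general noise spectra. The closest work is that of Luati and Proietti \cite{LP}, recently extended to seasonal filters in \cite{PG}. They give a linear-algebraic test for whether a weighted fit is optimal for a given covariance matrix and design, and they obtain the optimal weights for differences of integer order. For real order $\alpha>-1/2$ and degree zero the optimal weight is due to Adenstedt \cite{Ad}; see also \cite{Gi}. Dahlhaus \cite{Da} found asymptotically efficient weights for polynomial trends in long-memory noise, and filters built from Hahn polynomials appear in \cite{SN}. The worst-case measure of smoothness studied in \cite{GGM} leads to a different problem.

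Theorem 1 below extends Oxby's result, as a global minimum, to every real order $\alpha>-1$. It is close to the work just cited. The main contribution is the converse, which does not appear to have been obtained before. Theorem 2 shows that no other stationary quadratic measure has a degree-independent positive optimal weight for the endpoint filter of length at least 3. Theorem 3 gives the complete list for the midpoint filter of odd length at least 9, and it contains one exceptional family. Theorem 4 shows that the hypotheses of Theorem 3 are sharp.

\section{The Weighted Savitzky-Golay Filter}

Let $q\ge2$ and $m=(q-1)/2$. The samples are placed at $x=-m,-m+1,\dots,m$, and vectors are regarded as functions on these points. A \emph{weight} is a strictly positive vector $w$, and $W$ is the diagonal matrix with entries $w(x)$. The polynomials of degree at most $d$ form the space $\cP_d$, and the even polynomials of degree at most $2j$ form $\cE_j$. Fitting degrees never exceed $q-1$.

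A filter $c$ is \emph{exact} in degree $d$ at the sample point $\xi$ if
\begin{equation}
\sum_x c(x)p(x)=p(\xi)\qquad(p\in\cP_d).
\end{equation}
The choice $\xi=m$ gives the endpoint filter. For odd $q$ the choice $\xi=0$ gives the midpoint filter. If the columns of $X$ are a basis of $\cP_d$ and $e_\xi$ is a unit vector, the Savitzky-Golay (S-G) filter is the exact filter
\begin{equation}\label{sg}
c_w=WX(X^TWX)^{-1}X^Te_\xi=wK_d,\qquad K_d=\sum_{i=0}^d p_i(\xi)\,p_i .
\end{equation}
Here the $p_i$ are the polynomials orthonormal with respect to $w$.

\section{The Stationary Measures of Smoothness}

With stationary input noise, the variance of the output, or of any difference of the output, has the form
\begin{equation}
s_T(c)=c^TTc,\qquad T_{x,y}=t(x-y),\qquad t(-k)=t(k).
\end{equation}
A \emph{measure} will mean any real symmetric Toeplitz matrix $T$ that is positive definite on the vectors with zero sum. Let $J$ be the matrix of ones. An exact filter has sum one, so $T$ and $aT+bJ$ with $a>0$ have the same minimizers. Such measures are called \emph{equivalent}. Taking $b$ large gives a positive definite representative. In the lemmas and proofs a given measure $T$ is always taken to be positive definite.

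A weight is \emph{optimal} for $T$, in degree $d$ at $\xi$, if $c_w$ minimizes $s_T$ among all exact filters. The minimizing filter is unique by strict convexity. In \cite{Ox} only the weights are varied, but the two notions agree.

\begin{lemma}\label{stat}
The following are equivalent: (a) $w$ is optimal; (b) $Tc_w\in\cP_d$; (c) $w$ is a stationary point of $w\mapsto s_T(c_w)$.
\end{lemma}

\begin{proof}
Statement (b) is the Lagrange condition for (a), and (a) implies (c). Put $\Pi=X(X^TWX)^{-1}X^TW$ and $z=(I-\Pi)Tc_w$. Differentiating Equation \ref{sg}, as in \cite{Ox}, gives
\[
\partial s_T(c_w)/\partial w(x)=2K_d(x)z(x).
\]
Under (c), $z$ is supported on the zeros of the nonzero polynomial $K_d$, of which there are at most $d$. Also $Wz$ is orthogonal to $\cP_d$. By interpolation $z=0$, which is (b).
\end{proof}

In particular, if $TW\cP_d\subseteq\cP_d$ then $w$ is optimal in degree $d$ at every $\xi$.

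\begin{lemma}\label{flag}
(a) Let $q\ge3$. If $w$ is optimal at the endpoint in degrees $0,1,2$, then $w$ is even and $TW\cP_j=\cP_j$ for $j\le2$.

(b) Let $q$ be odd and $n\le m$. A weight is optimal at the midpoint in degrees $0,2,\dots,2n$ if and only if it is even and $TW\cE_j=\cE_j$ for $j\le n$.
\end{lemma}

\begin{proof}
Optimality in degree zero says that $Tw$ is constant. This determines $w$ up to scale, and $w$ is even because $T$ commutes with reflection. The zeros of $p_i$ lie in $(-m,m)$. So at the endpoint $K_0,\dots,K_j$ span $\cP_j$. For an even weight $p_i$ has the parity of $i$ and simple zeros, so $p_i(0)\ne0$ exactly when $i$ is even. So at the midpoint $K_0,K_2,\dots,K_{2j}$ span $\cE_j$. Both claims now follow from Lemma \ref{stat} and the invertibility of $TW$.
\end{proof}

For an even weight the midpoint filters of degrees $2j$ and $2j+1$ coincide, so odd degrees need no separate treatment.

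\section{The Optimal Weights for Differences of Real Order}

For $\alpha>-1$ let $T_\alpha$ be the Toeplitz matrix with entries
\begin{equation}
t_\alpha(k)=\frac1{2\pi}\int_0^{2\pi}(\cos k\omega-1)\Bigl(2\sin\frac\omega2\Bigr)^{2\alpha}d\omega .
\end{equation}
On a zero-sum vector $z$ with Fourier transform $\hat z$ its quadratic form is
\begin{equation}\label{form}
\frac1{2\pi}\int_0^{2\pi}|\hat z(\omega)|^2\Bigl(2\sin\frac\omega2\Bigr)^{2\alpha}d\omega ,
\end{equation}
so $T_\alpha$ is a measure. For $\alpha>-1/2$ this integral converges for all vectors and defines an equivalent measure, namely the variance of the difference of order $\alpha$ of filtered white noise. The corresponding weight is the symmetric Hahn weight
\begin{equation}
w_\alpha(x)=\frac{(\alpha+1)_{m+x}\,(\alpha+1)_{m-x}}{(m+x)!\,(m-x)!},
\end{equation}
where $(a)_n=a(a+1)\cdots(a+n-1)$. Up to scale it is determined by
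\begin{equation}\label{hahn}
B(x)w(x)=B(-x-1)w(x+1)\quad(-m\le x<m),\qquad B(x)=(m-x)(m+x+1+\alpha).
\end{equation}
The case $\alpha=0$ is the noise reduction ratio $r=c^Tc$ with constant weights. The case $\alpha=1$ is Oxby's smoothing parameter $s$ with the weight $(m+1)^2-x^2$. First differences with flicker noise of spectrum $(2\sin(\omega/2))^{-1}$ give $\alpha=1/2$.

\begin{theorem}
For every $\alpha>-1$ the weight $w_\alpha$ is optimal for $T_\alpha$ in every degree and at every sample point.
\end{theorem}

The proof uses a commuting tridiagonal matrix, a device familiar from \cite{Gru}. Here that matrix is the classical Hahn difference operator \cite{KLS}. The resulting identity is a discrete counterpart of the known relation between Gegenbauer polynomials and the fractional Laplacian \cite{DKK}. A second range of $\alpha$ is included for later use.

\begin{lemma}\label{comm}
Let $\alpha>-1$ or $\alpha<-2m$, and let the weight $w$ satisfy Equation \ref{hahn}. Let $T$ be any symmetric Toeplitz matrix whose increments $g(k)=t(k+1)-t(k)$ satisfy
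\begin{equation}\label{inc}
(k+1+\alpha)g(k)=(k-1-\alpha)g(k-1)\qquad(1\le k<2m).
\end{equation}
Then $TW\cP_d\subseteq\cP_d$ for every $d$.
\end{lemma}

\begin{proof}
Since $B(m)=0$, the formula
\[
\cH p(x)=B(x)\,[p(x+1)-p(x)]+B(-x)\,[p(x-1)-p(x)]
\]
defines a $q\times q$ matrix. Equation \ref{hahn} says that $W\cH=\cH^TW$. Also $\cH x^n=-n(n+2\alpha+1)x^n$ plus terms of lower degree. In both ranges of $\alpha$ these coefficients are distinct for $0\le n\le2m$. Hence $\cH$ has simple eigenvalues, with one polynomial eigenvector of each degree.

Write $k=x-y$. From $B(x)-B(-y)=-(x+y)(k+1+\alpha)$ it follows that
\[
(\cH T-T\cH^T)_{x,y}=-(x+y)\bigl[(k+1+\alpha)g(k)-(k-1-\alpha)g(k-1)\bigr].
\]
The bracket vanishes for $|k|<2m$, by Equation \ref{inc} and the evenness of $t$. For $|k|=2m$ the factor $x+y$ vanishes, whatever value is assigned to $t(2m+1)$. Therefore $\cH TW=TW\cH$, and $TW$ preserves each eigenspace of $\cH$.
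\end{proof}

\begin{proof}[Proof of Theorem 1]
The increments of $t_\alpha$ are
\[
g(k)=-\frac1{2\pi}\int_0^{2\pi}\sin\bigl((k+\tfrac12)\omega\bigr)\Bigl(2\sin\frac\omega2\Bigr)^{2\alpha+1}d\omega .
\]
The function $\sin(k\omega)(2\sin(\omega/2))^{2\alpha+2}$ vanishes at $0$ and $2\pi$, and its derivative is
\[
\Bigl[(k+1+\alpha)\sin\bigl((k+\tfrac12)\omega\bigr)-(k-1-\alpha)\sin\bigl((k-\tfrac12)\omega\bigr)\Bigr]\Bigl(2\sin\frac\omega2\Bigr)^{2\alpha+1}.
\]
Integrating gives Equation \ref{inc}. Adding a multiple of $J$ does not change the increments, so Lemmas \ref{comm} and \ref{stat} apply.
\end{proof}

The midpoint filter has a second family. For odd $q$ let $C_\gamma$ be the Toeplitz matrix with $t(0)=1$, $t(\pm2m)=\gamma$ and all other entries zero. For $\gamma>-1$ put
\begin{equation}
u_\gamma(x)=1\quad(|x|<m),\qquad u_\gamma(\pm m)=\frac1{1+\gamma}.
\end{equation}
Then $C_\gamma(u_\gamma p)=p$ for every even vector $p$. For $|\gamma|<1$ the matrix $C_\gamma$ is positive definite, and by Lemma \ref{flag} the weight $u_\gamma$ is optimal for it at the midpoint in every degree.

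\section{The Recovery of a Measure From Its Weight}

The converse rests on the fact that a Toeplitz matrix commutes with summation. If $f$ has zero sum, then $F(x)=\sum_{y\le x}f(y)$ vanishes at $m$, and summation by parts gives
\begin{equation}\label{sum1}
(TF)(x)-(TF)(x-1)=(Tf)(x)\qquad(-m<x\le m).
\end{equation}
Now let $q$ be odd and write $\delta^2F(x)=F(x+1)-2F(x)+F(x-1)$. If $f$ is even and has zero sum, then $\sum f(x)z^x$ is divisible by $z-2+z^{-1}$. So there is an even $F$, vanishing for $|x|\ge m$, with $\delta^2F=f$. It satisfies
\begin{equation}\label{sum2}
\delta^2(TF)(x)=(Tf)(x)\qquad(|x|<m).
\end{equation}
Suppose that $Tf$ is a polynomial of exact degree $n$. Then $TF$ has exact degree $n+1$ in the first construction and $n+2$ in the second, provided that this degree is at most $q-1$.

For $q\ge3$, call a symmetric Toeplitz matrix $T$ \emph{adapted} to an even weight $w$ if $TW$ maps each of $\cP_0,\cP_1$ into itself (the endpoint sense), or if $q$ is odd and $TW$ maps each of $\cE_0,\cE_1$ into itself (the midpoint sense).

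\begin{lemma}\label{uniq}
If $T$ and $T'$ are adapted to $w$ in the same sense and $T$ is positive definite, then $T'=aT+bJ$ for some real $a,b$.
\end{lemma}

\begin{proof}
Consider the midpoint sense. Choose $\mu$ so that $f_1=(x^2-\mu)w$ has zero sum. The vectors $Tf_1\ne0$ and $T'f_1$ lie in $\cE_1$ and are orthogonal to $w$, so both are multiples of $x^2-\mu$. Since $Jf_1=0$, there are $a,b$ such that $R=T'-aT-bJ$ annihilates $f_1$ and $w$. Thus $R$ vanishes on $T^{-1}\cE_1$.

Suppose that $R$ vanishes on $T^{-1}\cE_j$, where $1\le j<m$. Take $f$ in this space with $Tf$ of exact degree $2j$, and subtract a multiple of $w$ to make its sum zero. Let $F$ be as in Equation \ref{sum2}. Then $F$ and $T^{-1}\cE_j$ span $T^{-1}\cE_{j+1}$. The same equation applied to $R$ shows that the even vector $RF$ is constant. The constant is zero because $w^TRF=0$.

By induction $R$ annihilates all even vectors. Its entries therefore satisfy $t_R(x-y)+t_R(x+y)=0$ for $|x|,|y|\le m$. Taking $y=0$ and then $y=m$ gives $R=0$.

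In the endpoint sense take $f_1=xw$, and use $\cP_j$ and Equation \ref{sum1}. The same induction shows that $R$ annihilates every vector.
\end{proof}

\begin{lemma}\label{ident}
Let $T$ be positive definite and adapted to $w$.

(a) If $w$ satisfies Equation \ref{hahn} for a real $\alpha$, then $\alpha>-1$ and $T$ is equivalent to $T_\alpha$.

(b) If $T$ is adapted in the midpoint sense and $w$ is constant on $|x|<m$, then for some $|\gamma|<1$ the weight is a multiple of $u_\gamma$ and $T$ is equivalent to $C_\gamma$.
\end{lemma}

\begin{proof}
Positive definiteness gives $t(0)>t(k)$ for $k\ne0$.

(a) At $x=-m$ Equation \ref{hahn} reads $2m(1+\alpha)w(-m)=(2m+\alpha)w(1-m)$. So $\alpha>-1$ or $\alpha<-2m$. Define $T'$ by $t'(0)=0$, $t'(1)=-1$ and Equation \ref{inc}. Lemmas \ref{comm} and \ref{uniq} give $T'=aT+bJ$, and $a>0$ because $t'(0)>t'(1)$. Hence $t'(0)-t'(2)=2/(\alpha+2)$ is positive, which excludes $\alpha<-2m$. Finally $T'$ is a positive multiple of $T_\alpha$, since both satisfy Equation \ref{inc}.

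(b) The weight is a multiple of $u_\gamma$ for some $\gamma>-1$. Lemma \ref{uniq} gives $C_\gamma=aT+bJ$. Comparing lags $0$ and $1$ gives $a>0$, and comparing lags $0$ and $2m$ then gives $\gamma<1$.
\end{proof}

\section{The Case of the Endpoint Filter}

\begin{theorem}
Let $q\ge3$. A weight $w$ is optimal for a measure $T$ at the endpoint in degrees $0,1,2$ if and only if, for some $\alpha>-1$, $T$ is equivalent to $T_\alpha$ and $w$ is a multiple of $w_\alpha$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem 1. For necessity apply Lemma \ref{flag}(a), and use Equation \ref{sum1} with $f=xw$. The vector $TF$ has exact degree two, so $F=Qw$ with $Q$ of exact degree two. Since $Q(m)=0$, it can be written $Q=aB$ with $a\ne0$ and a real $\alpha$. The value $Q(-m)=-m$ gives $2a(1+\alpha)=-1$, and hence $Q(x)-x=aB(-x)$. The relation $F(x)=F(x+1)-f(x+1)$ is now Equation \ref{hahn}, and Lemma \ref{ident}(a) applies.
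\end{proof}

\section{The Case of the Midpoint Filter}

The midpoint filter is harder, because its optimality involves only the action of $T$ on even vectors.

\begin{theorem}
Let $q\ge9$ be odd. For a measure $T$ and a weight $w$ the following are equivalent.

(a) The weight is optimal at the midpoint in degrees $0,2,4,6$.

(b) The weight is optimal at the midpoint in every degree.

(c) Up to equivalence of $T$ and scaling of $w$, the pair $(T,w)$ is $(T_\alpha,w_\alpha)$ with $\alpha>-1$ or $(C_\gamma,u_\gamma)$ with $|\gamma|<1$.
\end{theorem}

Section 4 shows that (c) implies (b), and (b) contains (a). Assume (a), so that $w$ is even and $TW\cE_j=\cE_j$ for $j\le3$. By Lemma \ref{ident} it is enough to show that $w$ satisfies Equation \ref{hahn} or is constant on $|x|<m$. This section does so for $m\ge5$, and Section 8 does so for $m=4$.

\subsection{A First-Order Recurrence for the Weight}

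Put $Z=x^2-m^2$ and $v=Zw$, with $v=0$ outside the window. For $j=1,2$ choose a zero-sum $f_j\in w\cE_j$ with $f_j/w$ of exact degree $2j$, and let $F_j$ be as in Equation \ref{sum2}. Then $TF_j$ has exact degree $2j+2$. So $F_j/w$ is an even polynomial of that degree, and it vanishes at $\pm m$. After scaling, and subtracting a multiple of $F_1$ from $F_2$,
\[
F_1=Av,\qquad F_2=(A^2-\beta)v,\qquad A=x^2-\kappa,
\]
with $\kappa,\beta$ real. Let a subscript $\pm$ denote evaluation at $x\pm1$. For $|x|\le m$ the equations $\delta^2F_j=f_j$ become
\begin{align}
A_+v_++A_-v_-&=S_1w,\label{e1}\\
(A_+^2-\beta)v_++(A_-^2-\beta)v_-&=S_2w,\label{e2}
\end{align}
where $S_1=2x^4+\cdots$ and $S_2=2x^6+\cdots$ are even polynomials. Define $G$ and $P$ by
\begin{align*}
G&=A_+, & 4xP&=S_2-A_-S_1 &&(\beta=0),\\
G&=A_+A_-+\beta, & 4xP&=A_-S_2-(A_-^2-\beta)S_1 &&(\beta\ne0).
\end{align*}
Since $A_+-A_-=4x$, eliminating $v_-$ gives $4xGv_+=(4xP)w$. The expression defining $4xP$ therefore vanishes at zero, so $P$ is a polynomial. Its degree is at most $\deg G+2$, because the leading terms cancel. For $\beta=0$ it satisfies $P(x)+P(-x)=S_1$. For $\beta\ne0$ it satisfies
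\begin{equation}\label{cramer}
A_+P(x)+A_-P(-x)=S_1G,\qquad (A_+^2-\beta)P(x)+(A_-^2-\beta)P(-x)=S_2G.
\end{equation}
In both cases $P$ is thus monic of degree $\deg G+2$, and
\begin{equation}\label{first}
G(x)v(x+1)=P(x)w(x)\qquad(|x|\le m).
\end{equation}
At $x=0$ this follows by comparing the identities for $P$ with Equations \ref{e1} and \ref{e2}. Note that for $\beta\ne0$ the numbers $A(1)$ and $A(1)^2-\beta$ are not both zero.

The left side of Equation \ref{first} vanishes at $m$ and $m-1$. Hence $P=(x-m)(x-m+1)H$, where $H$ is monic of the same degree as $G$, and
\begin{equation}\label{red}
(x+m+1)G(x)w(x+1)=(x-m)H(x)w(x)\qquad(-m\le x\le m-2).
\end{equation}
Multiplying this by its image under $x\mapsto-1-x$ gives
\begin{equation}\label{refl}
H(x)H(-1-x)=G(x)G(-1-x)
\end{equation}
at the $2m-2\ge8$ integers from $1-m$ to $m-2$. The two sides are monic of the same degree, which is at most eight. So Equation \ref{refl} is a polynomial identity.

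One elementary fact will be used twice. If $N=x^2-k^2$ and a monic quadratic $Y$ satisfies $Y(x)Y(-1-x)=N(x)N(x+1)$, then
\begin{equation}\label{four}
Y\in\{\,N(x),\ N(x+1),\ (x+k)(x+k+1),\ (x-k)(x-k+1)\,\}.
\end{equation}
Indeed, factoring both sides as polynomials in $(x+\frac12)^2$ shows that one root of $Y$ is $k$ or $-k-1$ and the other is $-k$ or $k-1$.

\subsection{The Case $\beta=0$}

Here Equation \ref{four} applies to $H$, with $N=A$ and $k^2=\kappa$. Equation \ref{red} gives $G(x)H(x)\le0$ at $2m-1$ consecutive integers. If $H$ were $A(x)$ or $A(x+1)$, the quadratic $A$ would have a zero in each of the corresponding intervals $[x,x+1]$, which is impossible. So, after a choice of sign, $H=(x+k)(x+k+1)$, and $k$ is real because $H$ is real.

Put $\alpha=k-m-1$ and $\Delta(x)=B(x)w(x)-B(-x-1)w(x+1)$. Equation \ref{red} and the symmetry $\Delta(-1-x)=-\Delta(x)$ give
\[
(x+1+k)\Delta(x)=0\quad(-m\le x\le m-2),\qquad (k-x)\Delta(x)=0\quad(1-m\le x\le m-1).
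\]
The two prefactors cannot vanish at the same integer, so $\Delta=0$ from $1-m$ to $m-2$. If $k=m-1$ then $\Delta(m-2)=2(2m-3)w(m-2)\ne0$. Hence $k\ne m-1$, and $\Delta(m-1)=\Delta(-m)=0$ as well. This is Equation \ref{hahn}.

\subsection{The Case $\beta\ne0$}

Now $G$ is an even quartic, coprime to $A_+$ and $A_-$. For $\rho=P/G$, Equations \ref{cramer} and \ref{refl} give
\begin{equation}\label{rho}
A_+\rho(x)+A_-\rho(-x)=S_1,\qquad \rho(x)\rho(-1-x)=Z(x)Z(x+1).
\end{equation}
Let $L$ be the monic denominator of $\rho$ in lowest terms. It divides $G$. By the first identity $\rho(x)$ and $\rho(-x)$ have the same poles with the same orders, so $L$ is even or odd. By the second identity $L(-1-x)=\pm L(x+1)$ divides the numerator of $\rho$. Hence, in lowest terms,
\begin{equation}
\rho(x)=Y(x)\frac{L(x+1)}{L(x)},
\end{equation}
where $Y$ is one of the four quadratics of Equation \ref{four} with $N=Z$.

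Suppose that $Y=(x\pm m)(x\pm m+1)$. For the integers $1-m\le x\le m-2$ one has $Y(x)>0>v(x+1)$. By Equation \ref{first}, either $G(x)=0$ or $L(x)L(x+1)<0$. So the quartic $G$ has a zero in each of $2m-2$ disjoint intervals $[x,x+1)$, which is impossible.

Suppose that $Y=Z(x)$. Then $L(\pm m)\ne0$ and $\rho(\pm m)=0$. So $P(-m)=0$, and $S_1(m)=0$ by Equation \ref{rho}. Equation \ref{first} at $-m$ gives $G(m)=0$, and Equation \ref{e1} at $m$ gives $A_-(m)=0$. This contradicts the coprimality of $G$ and $A_-$.

Therefore $Y=Z(x+1)$. It vanishes at $-m-1$, so $L(m+1)\ne0$. Since $P=(G/L)\,Y\,L_+$ vanishes at $m$, so does $G/L$. By parity $Z$ divides $G/L$. Thus $G=Z\cdot(x^2-\eta)$ for a real $\eta$, and $L$ divides $x^2-\eta$. Equation \ref{first} becomes
\begin{equation}\label{last}
(x^2-\eta)\,w(x+1)=\frac{x^2-\eta}{L(x)}\,L(x+1)\,w(x)\qquad(1-m\le x\le m-2),
\end{equation}
where the fraction denotes the polynomial quotient. There are three possibilities for $L$. If $L=x$, then $\eta=0$ and $x=-1$ gives $w(0)=0$, which is false. If $L=1$, then $(x^2-\eta)[w(x+1)-w(x)]=0$, and by reflection the same holds with $(x+1)^2-\eta$. So $w$ is constant on $|x|<m$, as required. It remains to exclude $L=x^2-\eta$.

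\subsection{The Exclusion of the Last Solution}

Let $L=x^2-\eta$. By Equation \ref{last}, $w$ is proportional to $L$ on $|x|<m$. Positivity requires $\eta<0$ or $\eta>(m-1)^2$. Write $\eta=m^2-2h$. Comparing the coefficients of $x^2$ in $A_+A_-+\beta=ZL$ gives $\kappa=m^2-h-1$. The first identity of Equation \ref{rho} now reads
\begin{equation}\label{spor}
S_1L=A_+Z_+L_++A_-Z_-L_-=2\bigl[a_1a_2a_3+4x^2(a_1+a_2+a_3)\bigr],
\end{equation}
where $(a_1,a_2,a_3)=(A+1,Z+1,L+1)$. Setting $x^2=\eta$ gives
\begin{equation}
(2-h)(1-2h)+4\eta(4-3h)=0.
\end{equation}
If $\eta<0$ then $h>2$ and both terms are positive. So $\eta>(m-1)^2$, that is, $2h-1<2(m-1)$. For $h\le1$ the left side is at least $4\eta-9/8>0$. For $4/3\le h\le2$ it is negative. For $h>2$ it is less than $(h-2)[2(m-1)-4\eta]<0$. Therefore $1<h<4/3$.

Scale $w$ so that $w=\eta-x^2$ on $|x|<m$. Equations \ref{spor} and \ref{e1} at $x=m$ give
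\[
S_1(m)=\frac{(2+h)(1+2h)+4m^2(4+3h)}{h}>24m^2,
\]
\[
w(m)=\frac{(2m-2-h)(2m-1)(2m-1-2h)}{S_1(m)}<\frac{2m-3}{6}.
\]
Consequently
\begin{equation}
\sum_x(-1)^{x+m}w(x)=2w(m)+2h-m<\frac{5-m}{3}\le0 .
\end{equation}
The polynomial $\sum w(x)z^{x+m}$ is positive at $0$ and negative at $-1$, so it equals $(z-z_0)\phi(z)$ with $-1<z_0<0$.

This conflicts with the classical fact that such a kernel polynomial has its zeros on the unit circle. The case needed is proved as follows. Let $y$ and $y'$ be the coefficient vectors of $\phi$ and $z\phi$. Then $w=y'-z_0y$, the vector $y-y'$ is nonzero with zero sum, and $s_T(y)=s_T(y')$ because $T$ is Toeplitz. Since $Tw$ is constant,
\[
0=w^TT(y-y')=-\tfrac12(1+z_0)\,s_T(y-y')<0 .
\]
This contradiction proves Theorem 3 for $q\ge11$.

\section{The Case of Nine Samples}

For $m=4$ there are too few points to make Equation \ref{refl} an identity, so the spectral moments of $T$ are used instead. The letters $k$ and $\kappa$ take new meanings in this section.

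\subsection{Two Relations Between the Moments}

Let $b_j(x)=(-1)^{j+x}\binom{2j}{j+x}$ be the coefficients of $\delta^{2j}$, and put $V_j=Tb_j=\delta^{2j}t$. For $1\le j\le4$ the even vectors orthogonal to $\cE_{j-1}$ form the space $\operatorname{span}(b_j,\dots,b_4)=b_4\cE_{4-j}$. The matrix $WT=(TW)^T$ maps this space onto itself. Hence $V_4$ is a nonzero multiple of $b_4/w$, and $\operatorname{span}(V_j,\dots,V_4)=V_4\cE_{4-j}$. So there are real $k,\kappa$ with
\begin{equation}\label{dual}
(x^2-\kappa)V_4=(4\kappa-2k)V_3,\qquad x^2V_3\in\operatorname{span}(V_2,V_3,V_4).
\end{equation}

A positive definite Toeplitz matrix is the covariance matrix of an autoregressive process, whose spectral density $\psi$ is positive. With $\sigma=4\sin^2(\omega/2)$ put
\[
M_n=(-1)^n\delta^{2n}t(0)=\int\sigma^n\psi\,d\omega,\qquad D_n=4M_n-M_{n+1}=\int\sigma^n(4-\sigma)\psi\,d\omega .
\]
Both sequences are positive, and they are strictly log-convex by the Cauchy-Schwarz inequality. Define
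\begin{equation}
\theta_j=\frac{2M_{3+j}}{D_{3+j}}\quad(0\le j\le4),\qquad
\zeta_j=1-\frac{D_{4+j}}{4D_{3+j}}=\frac{\theta_{j+1}-\theta_j+\frac12}{\theta_{j+1}}\quad(0\le j\le3).
\end{equation}
Then $M_{4+j}/M_{3+j}=4-2/\theta_j$. So $\theta_j$ is positive and strictly increasing, and $\zeta_j$ is strictly decreasing.

Take the inner product of the first relation of Equation \ref{dual} with $b_j$, and use $x^2b_j=j^2b_j+2j(2j-1)b_{j-1}$. The result is
\begin{equation}\label{mom}
j^2M_{4+j}-2j(2j-1)M_{3+j}=\kappa M_{4+j}-(4\kappa-2k)M_{3+j},
\end{equation}
or equivalently
\begin{equation}\label{theta}
\kappa-j^2=(k-j)\theta_j\qquad(0\le j\le4).
\end{equation}
Now take the inner product of the second relation with $b_{j+1}$. It shows that, as a sequence in $j=0,\dots,3$, the expression $(j+1)^2M_{4+j}-(2j+2)(2j+1)M_{3+j}$ lies in the span of $M_{3+j},M_{4+j},M_{5+j}$. Subtracting Equation \ref{mom} shows that $jD_{3+j}$ lies in the same span. Division by $D_{3+j}$ gives
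\begin{equation}\label{span}
j\in\operatorname{span}(1,\theta_j,\zeta_j)\qquad\text{as sequences in }j=0,\dots,3.
\end{equation}

\subsection{The Solutions of the Two Relations}

First, $k\ge2$. Applying $\delta^2$ at $x=3$ to the first relation of Equation \ref{dual} gives
\[
(16-\kappa)V_4(4)+(4-\kappa)V_4(2)=2(9+\kappa-k)V_4(3).
\]
If $k<2$, then $\kappa<4$ by Equation \ref{theta}. Since $V_4$ alternates in sign, this forces $\kappa-k<-9$. For $0\le k<2$ that contradicts $\kappa=k\theta_0\ge0$. For $k<0$ the inequality $\kappa-1=(k-1)\theta_1<(k-1)\theta_0$ gives $\theta_0<1$. Then $\kappa=k\theta_0>k$, again a contradiction.

Put $\chi=(k-2)(k-3)(k-4)$. By Equation \ref{theta} there is a real $\nu$ with
\begin{equation}
\kappa=k^2+\nu\chi,\qquad \theta_j=k+j+\nu\,\frac{\chi}{k-j}\qquad(0\le j\le4).
\end{equation}
For $j\ge2$ the fraction is the polynomial quotient. If $k\in\{2,3,4\}$, then $\kappa=k^2$ and $\nu$ is defined by the value of $\theta_k$.

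Suppose that $\nu=0$ or $k=4$. Then $\theta_j=k+j$ for $j\le n$, where $n=4$ in the first case and $n=3$ in the second. The numbers $M_4,\dots,M_{4+n}$ determine $V_4$ on $|x|\le n$. Their successive ratios are $4-2/(k+j)$, the same as those of the integrals $\int\sigma^{k+j}d\omega$. So on $|x|\le n$ the vector $V_4$ is proportional to $U(x)=\int_0^{2\pi}\sigma^k\cos x\omega\,d\omega$. Integration by parts gives $(x+1+k)U(x+1)=(x-k)U(x)$. Since $w$ is proportional to $b_4/V_4$, this is Equation \ref{hahn} with $\alpha=k-4$, for $-n\le x<n$. For $\nu=0$ it holds on the whole window. For $k=4$ it says that $w$ is constant on $|x|<4$. These are the two required conclusions.

Suppose instead that $\nu\ne0$ and $k\ne4$. Then $\theta_j$ is not affine in $j=0,\dots,3$, so Equation \ref{span} puts $\zeta_j$ in the span of $1,j,\theta_j$. By Equation \ref{theta}, $(k-j)\zeta_j$ is then a polynomial of degree at most two in $j$, and its third difference vanishes. With $i=j+1$ there is the identity of rational functions of $k$ and $\nu$
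\[
(k-j)\zeta_j=-\frac32+\frac{5\kappa+k^2+3k-3(2k+1)i}{2(\kappa-i^2)} .
\]
Summing with the coefficients $1,-3,3,-1$ gives
\[
-3\,\frac{10(5\kappa+k^2+3k)(\kappa+5)-3(2k+1)(\kappa^2+35\kappa+24)}{(\kappa-1)(\kappa-4)(\kappa-9)(\kappa-16)}
=\frac{-3\,\Phi}{(k-1)\theta_1\theta_2\theta_3\theta_4},
\]
where $\Phi=\varphi_2\nu^2+\varphi_1\nu-\varphi_0$ and
\begin{equation}
\varphi_2=(47-6k)\chi,\qquad \varphi_1=-12k^3+104k^2-180k+145,\qquad \varphi_0=3(2k+1)(k-1).
\end{equation}
The right side remains valid at $k=2,3$ by continuity. Hence $\Phi=0$.

\subsection{The Exclusion of the Remaining Solutions}

It will be shown that $\Phi<0$. The inequalities $\theta_4>\theta_3$, $\theta_3>\theta_2$ and $\zeta_3<\zeta_2$ are, in turn,
\begin{equation}\label{ineq}
\nu(k-2)>-1,\qquad \nu(k-4)>-1,\qquad \nu\Bigl(13-\frac k2\Bigr)+\nu^2(k-2)(k-4)<\frac32 .
\end{equation}

Let $\nu<0$. If $k=2$ then $\Phi=105\nu-15<0$. If $k>2$ then $\tau=-\nu(k-2)$ lies in $(0,1)$, and
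\[
(k-2)\Phi=\tau(413-224k)-\tau(1-\tau)(74k^2-398k+570)-(1-\tau)^2(k-2)\varphi_0 .
\]
The quadratic in the middle term has no real root, so all three terms are negative.

Let $\nu>0$. There are three ranges of $k$.
\begin{itemize}
\item For $k\ge8$ both $\varphi_2$ and $\varphi_1$ are negative, so $\Phi<0$.
\item For $4\le k\le8$ the third inequality of Equation \ref{ineq} gives $\nu<1/6$. On this interval $\varphi_2\le360$, $\varphi_1\le360$ and $\varphi_0\ge81$. So $\Phi<10+60-81<0$.
\item For $2\le k\le4$ the second and third inequalities give $\nu<1/(10-k)\le1/6$. Here $\varphi_2\le14$ and $\varphi_1>0$, so
\[
(10-k)\Phi<\tfrac{14}{6}+\varphi_1-(10-k)\varphi_0=\tfrac{14}{6}-(6k^3-41k^2+153k-175).
\]
The cubic is increasing and equals $15$ at $k=2$, so $\Phi<0$.
\end{itemize}
This contradicts $\Phi=0$ and completes the proof of Theorem 3. \qed

\section{The Sharpness of the Hypotheses}

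\begin{theorem}
For every odd $q\ge7$ there is a measure, not equivalent to any $T_\alpha$ or $C_\gamma$ of Theorem 3, with a weight that is optimal at the midpoint in degrees $0,2,4$.
\end{theorem}

For $q\ge9$ this shows that degree 6 cannot be dropped from Theorem 3(a). For $q=7$ the only exact filter of degree 6 is the identity, so the weight is optimal in every degree. Theorem 3 is therefore false for $q=7$.

\begin{proof}
The example is a perturbation of Oxby's weight $w_1$. Let $\ell=\eta-x^2$, with $\eta$ close to $\eta_0=(m+1)^2$, and let $Q=(x^2-\kappa)Z$. Choose $\kappa$ so that the even quartic $\delta^2(Q\ell)$ vanishes at $\sqrt\eta$. At $\eta_0$ one has $\delta^2(Z\ell)(m+1)=Z(m+2)\ell(m+2)\ne0$ and $\kappa=(m+2)^2$. So $\kappa$ is defined and continuous near $\eta_0$. Then $\delta^2(Q\ell)=R\ell$ with $R\in\cE_1$. Define
\[
w(x)=\ell(x)\quad(|x|<m),\qquad w(\pm m)=Q(m-1)\ell(m-1)/R(m).
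\]
At $\eta_0$ one has $R(m)\ell(m)=Q(m-1)\ell(m-1)\ne0$, so $w=w_1$ there and $w$ is positive nearby. Since $Q(\pm m)=0$, the vector $w$, extended by zero, satisfies $\delta^2(Qw)=Rw$ at every integer.

Consider the linear map $(T,b)\mapsto(Tw,\ T(x^2w)-b)$, where $T$ is symmetric Toeplitz and $b$ is a constant. Its values are pairs of even vectors, so its domain and target both have dimension $2m+2$. At $w=w_1$ it is injective. Indeed, let $T^*$ be a positive definite representative of $T_1$. Lemma \ref{uniq} shows that an element of the kernel has $T=aT^*+a'J$. The constancy of $T(x^2w)$ gives $a=0$, and $Tw=0$ then gives $a'=b=0$.

The map is therefore invertible for $\eta$ near $\eta_0$. Hold its value fixed at the value that it takes on $(T^*,0)$ when $\eta=\eta_0$. This defines a matrix $T$ that depends continuously on $\eta$, is positive definite near $\eta_0$, and satisfies $TW\cE_j=\cE_j$ for $j=0,1$. Equation \ref{sum2} with $F=Qw$ gives $T(Qw)\in\cE_2$. As $Q$ has degree four, $TW\cE_2=\cE_2$. By Lemma \ref{flag} the weight is optimal in degrees $0,2,4$.

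Take $\eta\ne\eta_0$. A measure determines its degree-zero optimal weight up to scale, so it is enough to show that $w$ is not a multiple of any $u_\gamma$ or $w_\alpha$. It is not constant on $|x|<m$, which excludes $u_\gamma$ and $w_0$. If it satisfied Equation \ref{hahn}, the polynomial $B(x)\ell(x)-B(-x-1)\ell(x+1)$, of degree at most three, would have $2m-2\ge4$ zeros and would vanish identically. At $x=m$ this gives $\alpha\,\ell(m+1)=0$, which is false.
\end{proof}

\section{Conclusion}

Oxby's quadratic weight is the member $\alpha=1$ of a family of weights that are optimal among all exact filters in every degree. Among stationary quadratic measures and positive weights, this family is the only one for the endpoint filter with $q\ge3$. For the midpoint filter with odd $q\ge9$ the only addition is a constant weight with altered end values.

For these midpoint filters the classification bears on two comparisons made in \cite{Ox}. The first is the tradeoff between smoothness and noise reduction. The compromise $s+\mu r$ with $\mu>0$ has increments $g(0),g(1),g(2)$ proportional to $-(3+2\mu),1,0$. These satisfy Equation \ref{inc} for no $\alpha$, and they are not those of $C_\gamma$. So no single weight is optimal for such a compromise in degrees $0,2,4,6$.

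The second is Turton's triangular weight $m+1-|x|$. Equation \ref{hahn} would require $\alpha=m/(m-1)$ at $x=-m$ and the different value $\alpha=(2m-1)/(2m-4)$ at $x=1-m$. So the triangular weight, although close to optimal for $s$, is not optimal in all of these four degrees for any stationary quadratic measure.

\begin{thebibliography}{99}
\bibitem{SG} Savitzky, A. and Golay, M.J.E. ``Smoothing and differentiation of data by simplified least squares procedures'' \emph{Anal. Chem.} 36 (1964) 1627--1639
\bibitem{Tu} Turton, B.C.H. ``A novel variant of the Savitzky-Golay filter for spectroscopic applications'' \emph{Meas. Sci. Technol.} 3 (1992) 858
\bibitem{Ox} Oxby, P.W. ``An optimal weighting function for the Savitzky-Golay filter'' arXiv preprint, November 2021
\bibitem{He} Henderson, R. ``Note on graduation by adjusted average'' \emph{Trans. Actuar. Soc. Amer.} 17 (1916) 43--48
\bibitem{Gr} Greville, T.N.E. ``On stability of linear smoothing formulas'' \emph{SIAM J. Numer. Anal.} 3 (1966) 157--170
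\bibitem{Sh} Shiu, E.S.W. ``Minimum-$R_z$ moving-weighted-average formulas'' \emph{Trans. Soc. Actuaries} 36 (1984)
\bibitem{Tr} Trench, W.F. ``Stability of a class of discrete minimum variance smoothing formulas'' \emph{SIAM J. Numer. Anal.} 9 (1972) 307--315
\bibitem{LP} Luati, A. and Proietti, T. ``On the equivalence of the weighted least squares and the generalised least squares estimators, with applications to kernel smoothing'' \emph{Ann. Inst. Statist. Math.} 63 (2011) 851--871
\bibitem{PG} Proietti, T. and Giovannelli, A. ``On the estimation of climate normals and anomalies'' arXiv:2511.05071
\bibitem{Ad} Adenstedt, R.K. ``On large-sample estimation for the mean of a stationary random sequence'' \emph{Ann. Statist.} 2 (1974) 1095--1107
\bibitem{Gi} Ginovyan, M.S. ``Asymptotic behavior of the variance of the BLUE for the mean of stationary processes'' arXiv:2604.17705
\bibitem{Da} Dahlhaus, R. ``Efficient location and regression estimation for long range dependent regression models'' \emph{Ann. Statist.} 23 (1995) 1029--1047
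\bibitem{SN} Samadi, S. and Nishihara, A. ``Explicit formula for predictive FIR filters and differentiators using Hahn orthogonal polynomials'' \emph{IEICE Trans. Fundamentals} E90-A (2007) 1511--1518
\bibitem{GGM} Gait\'an, J., Garz\'on, C. and Madrid, J. ``The smoothest average and some extremal problems for polynomials'' arXiv:2604.25074
\bibitem{Gru} Gr\"unbaum, F.A. ``Toeplitz matrices commuting with tridiagonal matrices'' \emph{Linear Algebra Appl.} 40 (1981) 25--36
\bibitem{KLS} Koekoek, R., Lesky, P.A. and Swarttouw, R.F. ``Hypergeometric Orthogonal Polynomials and Their $q$-Analogues'' Springer, 2010
\bibitem{DKK} Dyda, B., Kuznetsov, A. and Kwa\'snicki, M. ``Fractional Laplace operator and Meijer G-function'' \emph{Constr. Approx.} 45 (2017) 427--448
\end{thebibliography}
\end{document}
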